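\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\gh}{\hat g_{n,\alpha}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pto}{\xrightarrow{\,p\,}}
\newcommand{\dto}{\xrightarrow{\,d\,}}

\title{A Short Proof of Asymptotic Normality for the\\ Trimmed Nadaraya--Watson Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article gives a short proof of the limit theorem of Dhar, Jha and Rakhshit for the trimmed Nadaraya--Watson estimator. One binomial probability governs both the trimming and the constants in the theorem. Chebyshev's inequality for this probability reduces the problem to sums of i.i.d.\ variables, and the classical central limit theorem then applies. The theorem was stated for every fixed point, and in that generality it is false. We prove it, with the original centring and variance, at all points between the two trimming quantiles and, for suitable bandwidths, at the quantiles themselves. We also show that it fails in every remaining case.
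\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent observations on a pair $(X,Y)$ of real random variables, with
\begin{equation}\label{model}
Y_i=g(X_i)+e_i,\qquad E(e_i\mid X_i)=0,\qquad E(e_i^2\mid X_i=x)=\sigma^2(x)<\infty .
\end{equation}
The kernel estimator of $g$ due to \citet{nadaraya} and \citet{watson} has long been known to be asymptotically normal; see \citet{schuster}, and \citet{szw} for a recent treatment of general designs. \citet{djr}, referred to below as DJR, modify this estimator by discarding the observations with the $[n\alpha]$ smallest and the $[n\alpha]$ largest covariates. Their main result, Theorem 3.1, is a central limit theorem for the modified estimator. (Our numbering and comments refer to their arXiv version of September 2019.)

The argument of DJR is the only earlier one that we know. It works with sums of dependent order statistics throughout and runs through six lemmas. These involve covariances of functions of order statistics, second order Taylor expansions, a theorem of \citet{devroye} on spacings, and a splitting of the error term into three dependent sums.

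The contribution of this article is a proof that needs none of these. Given $X_i=x$, the $i$-th observation survives the trimming with a binomial probability $q_n(x)$. By Chebyshev's inequality $q_n$ is close to an indicator function, so trimming at the sample quantiles can be replaced by trimming at the population quantiles. After this replacement all summands are i.i.d. Moreover, the sum of order statistic densities that appears in the theorem is $nq_n$ times the density of $X$, so the same function gives the centring and the variance. No limit theorem for kernel estimators or for order statistics is quoted. The proof also shows exactly where the assertion of DJR is true.

The ingredients are classical. The decomposition \eqref{ratio} is the usual one in kernel regression, and DJR use it too. They also write the sum of densities as a binomial sum, in order to bound the asymptotic efficiency by one. Conditioning a rank on a single observation is the idea behind the projection method of \citet{hajek} and \citet{stigler}. Our Fact A(c) is the Cram\'er--Rao inequality for the binomial family, and our Fact B is the standard local averaging argument (see \citealp{parzen}).

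Section 2 recalls the estimator, Section 3 states the results, and Section 4 has some concluding remarks. The whole proof of the limit theorem is in Appendix A. Appendix B, which that proof does not use, shows that the restrictions in the theorem cannot be removed.

\section{The Estimator}

Fix $\alpha\in[0,\frac12)$, a point $x_0$, a kernel $K$ and bandwidths $h=h_n>0$, and put $r=[n\alpha]$. Suppose that $X$ has density $f$ and distribution function $F$. Write $X_{(i)}$ for the $i$-th smallest covariate, $f_{X_{(i)}}$ for its density, and $Y_{[i]}$ for the response paired with it. The estimator of DJR is
\[
\gh(x_0)=\frac{\sum_{i=r+1}^{n-r}K\big((X_{(i)}-x_0)/h\big)\,Y_{[i]}}{\sum_{i=r+1}^{n-r}K\big((X_{(i)}-x_0)/h\big)} .
\]
For $\alpha=0$ this is the Nadaraya--Watson estimator $\hat g_{n,NW}(x_0)$.

It is more convenient to leave the sample unsorted. Let $J_i$ be the indicator that the rank of $X_i$ lies in $\{r+1,\ldots,n-r\}$; ties have probability zero. Then
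\begin{equation}\label{unsorted}
\gh(x_0)=\frac{\sum_{i=1}^n W_iY_i}{\sum_{i=1}^n W_i},\qquad W_i=J_iK(U_i),\qquad U_i=\frac{X_i-x_0}{h}.
\end{equation}
A limit statement about $\gh(x_0)$ is understood to include the claim that the denominator is non-zero with probability tending to one.

\section{Asymptotic distribution of $\gh(\cdot)$}

We work in the model \eqref{model} under the following conditions.

\medskip
\noindent{\bf Assumptions:}
\begin{itemize}
\item[(C1)] $g$ is twice differentiable at $x_0$.
\item[(C2)] $f$ is differentiable at $x_0$, and $f(x_0)>0$.
\item[(C3)] $K$ is a bounded symmetric probability density that vanishes outside $[-\tau,\tau]$.
\item[(C4)] $h=O(n^{-1/3})$ and $nh\to\infty$.
\item[(C5)] $\sigma^2$ is continuous at $x_0$.
\item[(C6)] For some $\delta>0$, $E(|e_1|^{2+\delta}\mid X_1=x)$ is bounded for $x$ near $x_0$.
\end{itemize}

These conditions ask for nothing beyond what DJR state or use. Conditions (C1), (C3) and (C4) are contained in their (A1), (A3), (A4) and Section 2. Condition (C2) is needed for their statement to have a meaning, since it differentiates $f_{X_{(i)}}$ at $x_0$ and divides by a multiple of $f(x_0)$. Their Lemma 8.5 differentiates $\sigma^2$ at $x_0$, which is more than (C5). Their moment condition (A6) is written unconditionally, but their Lemma 8.6 applies it in the form (C6). Examples 2 and 3 in Appendix B show that the conclusion can fail if (C5) is omitted or if (C6) is made unconditional. We do not need their assumptions that $f$ is bounded and that the errors have a symmetric density.

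The centring and the variance of DJR are
\begin{gather*}
B_n=\frac{h^2k_2}{n-2r}\left(\frac{g''(x_0)}{2}\sum_{i=r+1}^{n-r}f_{X_{(i)}}(x_0)+g'(x_0)\sum_{i=r+1}^{n-r}f'_{X_{(i)}}(x_0)\right),\qquad k_2=\int u^2K(u)\,du,\\
V=\frac{\sigma^2(x_0)\int K^2}{(1-2\alpha)\,t_\alpha(x_0)},\qquad
t_\alpha(x_0)=\lim_{n\to\infty}\frac1{n-2r}\sum_{i=r+1}^{n-r}f_{X_{(i)}}(x_0).
\end{gather*}
Put $p=F(x_0)$. By (C2), $F$ is strictly increasing near $x_0$, so $0<p<1$.

\begin{theorem}\label{main}
Assume (C1)--(C6), and suppose that either
\begin{itemize}
\item[(i)] $\alpha<p<1-\alpha$; or
\item[(ii)] $p\in\{\alpha,1-\alpha\}$, $nh^2\to\infty$ and $g'(x_0)\,nh^{5/2}\to0$.
\end{itemize}
Then $(1-2\alpha)t_\alpha(x_0)$ equals $f(x_0)$ in case (i) and $f(x_0)/2$ in case (ii), and
\begin{equation}\label{clt}
\sqrt{nh}\,\big(\gh(x_0)-g(x_0)-B_n\big)\dto\mathcal N(0,V).
\end{equation}
\end{theorem}

DJR assert \eqref{clt} without the alternative (i) or (ii). The next theorem shows that no true case is lost by imposing it. It also identifies the one consequence of (C6) that our proof uses, and shows that this consequence is necessary as well. Let
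\[
I(x)=\ind\{\alpha<F(x)<1-\alpha\},\qquad Z_n=I(X_1)K(U_1)\,e_1 .
\]

\begin{theorem}\label{sharp}
Assume (C1)--(C5). Then \eqref{clt} holds if and only if one of (i) and (ii) holds and
\begin{equation}\label{lind}
E\big[Z_n^2\,\ind\{|Z_n|>\epsilon\sqrt{nh}\}\big]=o(h)\qquad\text{for every }\epsilon>0 .
\end{equation}
\end{theorem}

\subsection{Asymptotic Efficiency of $\gh(x_0)$}

DJR measure the efficiency of $\gh(x_0)$ relative to $\hat g_{n,NW}(x_0)$ by the ratio of asymptotic variances, $(1-2\alpha)t_\alpha(x_0)/f(x_0)$, and study it numerically. By Theorem \ref{main} this ratio is exactly $1$ in case (i) and $\frac12$ in case (ii).

The first value has a simple reason. In case (i) the window $|x-x_0|\le\tau h$ contains $O(nh)$ observations on average, and by Fact A each of them is trimmed with conditional probability $O(1/n)$. So the two estimators are \emph{equal} outside an event of probability $O(h)$. In case (ii) about half of the window is trimmed, and $\gh(x_0)$ behaves like a kernel estimator at a boundary of the design (cf.\ \citealp{fan}).

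\section{Concluding Remarks}

\noindent{\bf The centring:}
The proof shows that $\sqrt{nh}\,B_n\to0$ in both cases of Theorem \ref{main}. Hence \eqref{clt} also holds with $B_n$ deleted, and no second order expansion of the bias is needed.

\medskip
\noindent{\bf Robustness:}
The weights in \eqref{unsorted} do not depend on the responses. If $W_i>0$ and $Y_i\to\infty$ while the rest of the data stay fixed, then $\gh(x_0)\to\infty$. Thus the trimming does not protect against a single outlying response. The breakdown calculation in Section 4 of DJR considers only contamination that also moves the covariates into the trimmed tail.

\section{Appendix}

\subsection{Appendix A: Proofs}

Throughout, $n$ is large and sums run over $1\le i\le n$ unless marked otherwise. We use the Lindeberg--Feller theorem in the following form (see \citealp{billingsley}, Sections 27 and 28). \emph{For each $n$ let $\xi_{n1},\ldots,\xi_{nn}$ be i.i.d.\ with mean zero, and let $nE\xi_{n1}^2\to s^2<\infty$. Then $\sum\xi_{ni}\dto\mathcal N(0,s^2)$ if and only if $nE[\xi_{n1}^2\ind\{|\xi_{n1}|>\epsilon\}]\to0$ for every $\epsilon>0$.} When $s=0$ both statements hold trivially. The ``only if'' part is used only in Appendix B.

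Let $m=n-1$, let $N_x$ be binomial with parameters $m$ and $F(x)$, and put
\[
q_n(x)=P(r\le N_x\le m-r),\qquad \Delta(x)=\min\{|F(x)-\alpha|,\ |F(x)-(1-\alpha)|\}\le\tfrac12 .
\]

\noindent{\bf Fact A:} {\it
\begin{itemize}
\item[(a)] $E(J_i\mid X_i)=q_n(X_i)$ and $\sum_{i=r+1}^{n-r}f_{X_{(i)}}=nfq_n$.
\item[(b)] $|q_n(x)-I(x)|\le 1/(m\Delta(x)^2)$ whenever $\Delta(x)>0$.
\item[(c)] Under (C2), $|q_n'(x_0)|\le f(x_0)\sqrt{m(1-q_n(x_0))/(p(1-p))}$.
\end{itemize}}

\noindent{\bf Proof of Fact A:}
(a) Given $X_i=x$, the rank of $X_i$ is distributed as $1+N_x$. Also $f_{X_{(i)}}(x)=nf(x)P(N_x=i-1)$.

(b) If $m\Delta(x)<2$, the bound exceeds one. Otherwise, since $r$ and $m-r$ are at distance less than one from $m\alpha$ and $m(1-\alpha)$, the indicator of $\{r\le N_x\le m-r\}$ equals $I(x)$ whenever $|N_x-mF(x)|\le m\Delta(x)/2$. Apply Chebyshev's inequality with $\mathrm{var}(N_x)\le m/4$.

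(c) The logarithmic derivative of $p^j(1-p)^{m-j}$ in $p$ is $(j-mp)/(p(1-p))$, and $F'(x_0)=f(x_0)$. Hence
\begin{equation}\label{score}
q_n'(x_0)=\frac{f(x_0)}{p(1-p)}\,\mathrm{cov}\big(N_{x_0},\,\ind\{r\le N_{x_0}\le m-r\}\big).
\end{equation}
Apply the Cauchy--Schwarz inequality. \hfill$\Box$

\medskip
\noindent{\bf Fact B:} {\it Assume (C2) and (C4). If the functions $\phi_n$ are uniformly bounded, vanish outside $[-\tau,\tau]$ and converge almost everywhere to $\phi$, then
\[
\frac1h\,E\phi_n(U_1)\to f(x_0)\int\phi\qquad\text{and}\qquad\frac1{nh}\sum\phi_n(U_i)\pto f(x_0)\int\phi .
\]}

\noindent{\bf Proof of Fact B:}
The first quantity is $\int\phi_n(u)f(x_0+hu)\,du$, and dominated convergence applies. The second has the first as its mean, and its variance is at most $E\phi_n(U_1)^2/(nh^2)=O(1/(nh))$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{main}:}
Let $L=K$ in case (i). In case (ii) let $L=K\ind_{(0,\infty)}$ if $p=\alpha$, and $L=K\ind_{(-\infty,0)}$ if $p=1-\alpha$. Then $I(X_i)K(U_i)=L(U_i)$ for large $n$. By symmetry, $c=\int L$ is $1$ in case (i) and $\frac12$ in case (ii), and $\int L^2=c\int K^2$.

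On $[-\tau,\tau]$ the functions $G_n(u)=(g(x_0+hu)-g(x_0))/h$ are uniformly bounded and converge to $g'(x_0)u$. By \eqref{unsorted},
\begin{equation}\label{ratio}
\sqrt{nh}\,\big(\gh(x_0)-g(x_0)\big)=
\frac{\frac1{\sqrt{nh}}\sum W_ie_i+\sqrt{nh^3}\cdot\frac1{nh}\sum W_iG_n(U_i)}{\frac1{nh}\sum W_i},
\end{equation}
and $nh^3$ is bounded by (C4).

\smallskip
\emph{Step 1: removing the ranks.}
For $u\ne0$ we have $m\Delta(x_0+hu)^2\to\infty$. Indeed, $\Delta(x_0)>0$ in case (i), while $\Delta(x_0+hu)\sim f(x_0)h|u|$ and $nh^2\to\infty$ in case (ii). Put $D_i=W_i-L(U_i)=K(U_i)(J_i-I(X_i))$. Since $J_i$ and $I(X_i)$ are indicators, Fact A(a), and then Fact A(b) and Fact B with $\phi=0$, give
\[
E|D_i|=E\big[K(U_1)\,|q_n-I|(x_0+hU_1)\big]=o(h).
\]
Given $X_1,\ldots,X_n$, the $D_i$ are constants and the $e_i$ are independent and centred. As $K$ is bounded and $\sigma^2$ is bounded near $x_0$,
\[
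E\Big(\sum D_ie_i\Big)^2=\sum E\big[D_i^2\sigma^2(X_i)\big]=O\Big(\sum E|D_i|\Big)=o(nh).
\]
So replacing $W_i$ by $L(U_i)$ changes each of the three normalized sums in \eqref{ratio} by $o_p(1)$.

\smallskip
\emph{Step 2: the i.i.d.\ sums.}
Let $S_n=(nh)^{-1/2}\sum L(U_i)e_i$, which has mean zero. Fact B gives
\begin{gather*}
\frac1{nh}\sum L(U_i)\pto cf(x_0),\qquad
\frac1{nh}\sum L(U_i)G_n(U_i)\pto f(x_0)g'(x_0)\int uL(u)\,du,\\
ES_n^2=\frac1h\,E\big[L(U_1)^2\sigma^2(x_0+hU_1)\big]\to s^2:=cf(x_0)\sigma^2(x_0)\int K^2 .
\end{gather*}
Therefore the denominator in \eqref{ratio} is positive with probability tending to one, and
\begin{equation}\label{rep}
\sqrt{nh}\,\big(\gh(x_0)-g(x_0)\big)=\frac{S_n}{cf(x_0)}+\frac{\sqrt{nh^3}\,g'(x_0)}{c}\int uL(u)\,du+o_p(1).
\end{equation}
The middle term tends to zero: in case (i) the integral vanishes, and in case (ii) either $g'(x_0)=0$ or $nh^3\to0$. By (C6), the left side of \eqref{lind} is at most
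\[
(\epsilon\sqrt{nh})^{-\delta}\,E|L(U_1)e_1|^{2+\delta}=O\big(h(nh)^{-\delta/2}\big)=o(h).
\]
This is Lindeberg's condition for $S_n$, so $S_n\dto\mathcal N(0,s^2)$. Thus \eqref{rep} converges to the centred normal law with variance $\sigma^2(x_0)\int K^2/(cf(x_0))$.

\smallskip
\emph{Step 3: the constants.}
In case (i), $1-q_n(x_0)=O(1/n)$ by Fact A(b). In case (ii), $q_n(x_0)\to\frac12$ by the central limit theorem for $N_{x_0}$. So Fact A(a) gives $(1-2\alpha)t_\alpha(x_0)=cf(x_0)$, and the variance found in Step 2 is $V$. Fact A(a) also gives
\begin{equation}\label{bias}
B_n=\frac{nh^2k_2}{n-2r}\Big(\tfrac12g''fq_n+g'f'q_n+g'fq_n'\Big)(x_0).
\end{equation}
By Fact A(c), $q_n'(x_0)$ is $O(1)$ in case (i) and $O(\sqrt n)$ in case (ii). Hence $\sqrt{nh}\,B_n$ is $O(\sqrt{nh^5})$ in case (i) and $O(\sqrt{nh^5}+|g'(x_0)|nh^{5/2})$ in case (ii). Both bounds tend to zero, and \eqref{clt} follows. \hfill$\Box$

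\subsection{Appendix B: Necessity of the Conditions}

\noindent{\bf Proof of Theorem \ref{sharp}:}
The proof above used (C6) only to obtain \eqref{lind}, so the conditions are sufficient. Conversely, suppose that \eqref{clt} holds. Replacing $(X,x_0)$ by $(-X,-x_0)$ turns $p$ into $1-p$ and leaves $\gh(x_0)$, $B_n$, $V$ and $Z_n$ unchanged. We may therefore assume $p\le\frac12$.

Let $M_n$ be the number of $X_i\le x_0+\tau h$, which is binomial with parameters $n$ and $F(x_0+\tau h)$. If $M_n\le r$, then every $W_i$ vanishes and the estimator is undefined. For $p<\alpha$ this has probability tending to one. Suppose that $p=\alpha$ and that $nh^2$ is bounded along a subsequence. Along it, $EM_n=r+O(\sqrt n)$ and $\mathrm{var}(M_n)\sim np(1-p)$, so $P(M_n\le r)$ stays bounded away from zero by the central limit theorem. Both situations contradict \eqref{clt}. (Assigning a fixed value to $0/0$ would only create an atom of non-vanishing mass, which rules out any non-degenerate normal limit.)

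So either (i) holds, or $p=\alpha$ and $nh^2\to\infty$. Together with (C1)--(C5), this is all that was used to derive \eqref{rep} and the identity $V=s^2/(cf(x_0))^2$. Hence
\[
\frac{S_n}{cf(x_0)}-b_n\dto\mathcal N(0,V),\qquad\text{where}\quad
b_n=\sqrt{nh}\,\Big(B_n-\frac{hg'(x_0)}{c}\int uL(u)\,du\Big).
\]
The $S_n$ are centred and have bounded variances. Tightness shows that $b_n$ is bounded, and uniform integrability then gives convergence of the means, that is, $b_n\to0$. Thus $S_n\dto\mathcal N(0,s^2)$, and \eqref{lind} follows from the Lindeberg--Feller theorem.

It remains to show that $nh^{5/2}\to0$ when $p=\alpha$ and $g'(x_0)\ne0$. The variables
\[
\frac{N_{x_0}-mp}{\sqrt{mp(1-p)}}\;\ind\{r\le N_{x_0}\le m-r\}
\]
converge in law to the positive part of a standard normal variable, and their second moments are at most one. Their means therefore tend to $1/\sqrt{2\pi}$. By \eqref{score}, $q_n'(x_0)$ has exact order $\sqrt n$, and by \eqref{bias}, $|B_n|$ has exact order $h^2\sqrt n$. This dominates $h$ because $nh^2\to\infty$. So $|b_n|$ has exact order $nh^{5/2}$, and $b_n\to0$ gives (ii). \hfill$\Box$

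\medskip
The following examples satisfy the conditions (A1)--(A6) of DJR as printed. In each of them $X$ is uniform on $(-1,1)$, $\alpha=\frac14$, $h=n^{-1/3}$, $K$ is the Epanechnikov kernel, and $\eta$ is a standard normal variable independent of $X$.

\medskip
\noindent{\bf Example 1:} Let $g(x)=x$ and $e=\eta$. By Theorem \ref{sharp}, \eqref{clt} holds for $|x_0|<\frac12$ and fails for $\frac12\le|x_0|<1$.

\medskip
\noindent{\bf Example 2:} Let $g=0$, $x_0=0$ and $e=\sigma(X)\eta$, where $\sigma^2(0)=2$ and $\sigma^2(x)=1$ for $x\neq0$. Only (C5) is violated. Almost surely $e=\eta$, so by Theorem \ref{main} the limit in \eqref{clt} is $\mathcal N(0,V/2)$.

\medskip
\noindent{\bf Example 3:} Let $g=0$ and $x_0=0$. Let $\zeta\in\{0,1\}$ satisfy $P(\zeta=1\mid X)=X^4$, with $\eta$ independent of $(X,\zeta)$, and put $e=\eta\,(1+\zeta X^{-4})^{1/2}$. Then $\sigma^2\equiv2$, so (C1)--(C5) hold, and $E|e|^{9/4}<\infty$ because $E|X|^{-1/2}<\infty$. The expected number of $i$ with $|X_i|\le\tau h$ and $\zeta_i=1$ is $O(nh^5)=o(1)$. With probability tending to one, the estimator therefore equals the one computed from the errors $\eta_i$. By Theorem \ref{main}, the limit in \eqref{clt} is again $\mathcal N(0,V/2)$. So an unconditional moment of order $2+\delta$ cannot replace (C6).

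\end{document}
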